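# Near-Best Approximation by Approximate Weak Greedy Algorithms in Gabor Dictionaries

Claude

*Autonomous unpublished manuscript*

Let $\sigma_n(f)$ be the error of best approximation of $f\in L^2(\mathbb R^d)$ by $n$ time-frequency shifts of one Gaussian, with arbitrary positions and coefficients. We prove that the approximate weak greedy algorithm reaches the error $2\sigma_n(f)+\eta\|f\|$ in $O(n\log^{2d+1}(2/\eta))$ steps, provided its weakness parameters stay away from 0 and its relative errors are bounded by a constant less than 1. The algorithm may run in the dictionary of all shifts, in a Gaussian Gabor frame, or in a multiscale extension of either with a bounded range of scales. The exponent $2d+1$ is optimal for the dictionary of all shifts when the weakness parameter is small. The main tool is a Bernstein inequality for arbitrary sums of shifts of the Gaussian, which also determines their approximation spaces.

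We then study an implementation for discrete frames that selects atoms from lists of approximate local maxima. With a sufficiently small threshold, it reaches the same error with only $O(\log(2n/\eta))$ searches of the whole dictionary.

*Key Words:* matching pursuit, approximate weak greedy algorithm, Gabor dictionary, best $n$-term approximation, Bernstein inequality, adaptive sub-dictionaries

## 1. INTRODUCTION

We work in the complex space $L^2(\mathbb R^d)$. For $z=(u,\xi)\in\mathbb R^{2d}$ put

$$\varphi(x)=2^{d/4}e^{-\pi|x|^2},\qquad \varphi_z(x)=e^{2\pi i\xi\cdot x}\varphi(x-u),\qquad Vf(z)=\langle f,\varphi_z\rangle .$$

The map $V$ is an isometry into $L^2(\mathbb R^{2d})$. Let $\mathcal G=\{\varphi_z:z\in\mathbb R^{2d}\}$, let $\Sigma_n$ be the set of linear combinations of at most $n$ elements of $\mathcal G$, and define

$$\sigma_n(f)=\inf_{h\in\Sigma_n}\|f-h\|.$$

Matching pursuit was proposed in [MZ93] as a practical substitute for best approximation by time-frequency atoms. Its implementations choose atoms from short lists and use inexact inner products. Gribonval and Nielsen [GN01] modeled them by the procedure below, which we state for complex scalars. A dictionary $\mathcal D$ is a set of unit vectors with dense span, and $\rho(f)=\sup_{g\in\mathcal D}|\langle f,g\rangle|$.

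**Approximate Weak Greedy Algorithm (AWGA).** Fix numbers $t_m\in[0,1]$ and $|\varepsilon_m|\le1$. Starting from $f_0=f$, do the following for $m\ge1$.

1. Choose $g_m\in\mathcal D$ such that
$$a_m:=|\langle f_{m-1},g_m\rangle|\ge t_m\,\rho(f_{m-1}).\tag{1}$$
2. Set
$$f_m=f_{m-1}-(1+\varepsilon_m)\langle f_{m-1},g_m\rangle g_m.\tag{2}$$

*Remark 1.1.* Matching pursuit is the case $t_m=1$, $\varepsilon_m=0$. In all cases
$$\|f_m\|^2=\|f_{m-1}\|^2-(1-|\varepsilon_m|^2)a_m^2.\tag{3}$$

Conditions under which $f_m\to0$ are given in [Jo87, Tem00, GN01]. We ask whether $\|f_m\|$ is comparable with $\sigma_n(f)$ when $m$ is not much larger than $n$.

In general dictionaries it is not. Matching pursuit can have error of order $m^{-1/2}$ on a sum of two atoms [DT96]. Its worst-case exponent on the convex hull of a dictionary is $0.182\ldots$, whereas best approximation achieves $1/2$ [Sil04, KS23]. The standard comparisons with best approximation assume incoherence [GV06] or, for the orthogonal algorithm, a restricted isometry property [Zha11]. The dictionary $\mathcal G$ has neither, since its atoms can be arbitrarily close. Exponential bounds for finite Gabor dictionaries, such as those in [PHB21], depend on the signal length.

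Best approximation itself presents a second difficulty. Direct estimates for Gabor expansions go back to [GS00]. Their converse requires a Bernstein inequality, and such inequalities have been a recognized obstacle for redundant systems [Rau05, GN13, ON16]. An inverse estimate for a differently defined class of $n$-term sums is stated in [SA06].

We resolve both difficulties for the Gaussian. The algorithm may run in any dictionary of the following kind.

**DEFINITION 1.1.** A dictionary $\mathcal D$ is *admissible* if there are a constant $A$ and centers $z_g\in\mathbb R^{2d}$ such that, for all $g\in\mathcal D$, $z\in\mathbb R^{2d}$ and $f\in L^2$,
$$|Vg(z)|\le Ae^{-3|z-z_g|},\qquad \|Vf\|_\infty\le A\rho(f).\tag{4}$$

**EXAMPLE 1.1.** The dictionary $\mathcal G$ is admissible. So is $\{\varphi_z:z\in a\mathbb Z^d\times b\mathbb Z^d\}$ for $ab<1$. This system is a frame with a dual window in the Schwartz class [Grö01, Chapters 7 and 13], so every $\varphi_z$ has an expansion in it with uniformly bounded $\ell^1$ norm. To either dictionary one may add any time-frequency shifts of Gaussian chirps whose scales and chirp rates lie in a compact set.

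Our main result, Theorem 3.1, says that if $\mathcal D$ is admissible, $t_m\ge t>0$ and $|\varepsilon_m|\le\varepsilon<1$, then

$$\|f_m\|\le(1+CT^{-1/2})\,\sigma_n(f)+Ce^{-cT}\|f\|,\qquad T=(m/n)^{1/(2d+1)}.$$

Section 2 contains the Bernstein inequality. In Section 3 we prove the main result, give a counter-example showing that its exponent cannot be improved, and characterize the rates of approximation. Section 4 treats sub-dictionaries of local maxima.

## 2. SUMS OF GAUSSIAN ATOMS

An element of $\Sigma_n$ need not be concentrated near the centers of its atoms. For $d=1$, combinations of $n$ atoms arbitrarily close to the origin approximate the Hermite function of degree $n-1$, whose transform lives at distance of order $\sqrt n$. The next theorem shows that cancellation can move the energy but cannot spread it over more than $Cn$ cells. Constants in this section depend only on $d$, unless indicated otherwise.

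**THEOREM 2.1.** *Given $z_1,\dots,z_n\in\mathbb R^{2d}$, there are points $y_1,\dots,y_N$, with $N\le Cn$, that have the following property. For every $h\in\operatorname{span}\{\varphi_{z_j}\}$ there are numbers $b_i\ge0$ such that*
$$|Vh(y)|\le\max_{i\le N}b_ie^{-|y-y_i|}\quad(y\in\mathbb R^{2d}),\qquad \sum_i b_i^2\le C\|h\|^2.\tag{5}$$

We use the Fock space $\mathcal F_\alpha$ of entire functions on $\mathbb C^d$, with

$$\|F\|^2=(\alpha/\pi)^d\int|F(\zeta)|^2e^{-\alpha|\zeta|^2}d\zeta .$$

Its unit vectors $k^\alpha_z(\zeta)=e^{\alpha\zeta\cdot\bar z-\alpha|z|^2/2}$ satisfy
$$\langle F,k_z^\alpha\rangle=F(z)e^{-\alpha|z|^2/2},\qquad |\langle k_z^\alpha,k_\zeta^\alpha\rangle|=e^{-\alpha|z-\zeta|^2/2}.\tag{6}$$

Identify $(u,\xi)$ with $u-i\xi$. The Bargmann transform is a unitary map from $L^2(\mathbb R^d)$ onto $\mathcal F_\pi$ that takes $\varphi_z$ to a unimodular multiple of $k_z^\pi$ [Grö01, Section 3.4].

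If no unit ball contains more than $M$ of the points $y_i$, then Schur's test applied to the Gram matrix gives
$$\sum_i|\langle F,k^\alpha_{y_i}\rangle|^2\le C_\alpha M\|F\|^2.\tag{7}$$

The key fact is that $k_z^\pi$ is the square of $\ell_z:=k_z^{\pi/2}$. Let $P$ be the orthogonal projection of $\mathcal F_{\pi/2}$ onto $\operatorname{span}\{\ell_{z_1},\dots,\ell_{z_n}\}$.

**LEMMA 2.1.** *For $h\in\operatorname{span}\{\varphi_{z_j}\}$ and every $z$,*
$$|Vh(z)|\le\|P\ell_z\|\int|Vh(\zeta)|\,e^{-\pi|\zeta-z|^2/4}\,d\zeta .$$

*Proof.* Consider the entire function $G=\ell_z\cdot P\ell_z$. Applying (6) to each factor gives
$$|G(\zeta)|e^{-\pi|\zeta|^2/2}\le e^{-\pi|\zeta-z|^2/4}\|P\ell_z\|.\tag{8}$$
In particular $G\in\mathcal F_\pi$.

The function $\ell_z-P\ell_z$ is orthogonal to every $\ell_{z_j}$, so it vanishes at every $z_j$. Hence so does $k_z^\pi-G=\ell_z\cdot(\ell_z-P\ell_z)$. This means that $k_z^\pi-G$ is orthogonal in $\mathcal F_\pi$ to the Bargmann transform $H$ of $h$. Therefore $|Vh(z)|=|\langle H,G\rangle|$. Write this inner product as an integral and use (8). ∎

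*Proof of Theorem 2.1.* Put
$$J=\int e^{|\zeta|-\pi|\zeta|^2/4}d\zeta,\qquad \Omega=\{z:\|P\ell_z\|\ge1/J\}.$$
Suppose that $y_1,\dots,y_N\in\Omega$ have mutual distances at least 1. Summing (7) over an orthonormal basis of the range of $P$, we get
$$NJ^{-2}\le\sum_i\|P\ell_{y_i}\|^2\le Cn.$$
Choose a maximal family of this kind. The unit balls about its points cover $\Omega$.

Let $h\ne0$ and fix $y$. The function $z\mapsto|Vh(z)|e^{-|z-y|}$ attains a positive maximum at some point $z^*$. By the triangle inequality,
$$|Vh(\zeta)|\le|Vh(z^*)|e^{|\zeta-z^*|}\qquad\text{for all }\zeta.$$
Inserting this in Lemma 2.1 at $z=z^*$ gives $1\le J\|P\ell_{z^*}\|$. Thus $z^*\in\Omega$, and $|z^*-y_i|\le1$ for some $i$.

Since $|Vh(y)|\le|Vh(z^*)|e^{-|z^*-y|}$, the first part of (5) holds with
$$b_i=e\max_{|z-y_i|\le1}|Vh(z)|.$$
For each $i$ choose a point where this maximum is attained. A unit ball contains boundedly many of these points, so (7) gives the second part. ∎

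**COROLLARY 2.1 (Bernstein inequality).** *For $0<p\le2$ and $h\in\Sigma_n$,*
$$\|Vh\|_p\le C_p\,n^{1/p-1/2}\|h\|.$$

*Proof.* Integrate the $p$th power of (5), and use
$$\sum_i b_i^p\le N^{1-p/2}\Big(\sum_i b_i^2\Big)^{p/2}\le Cn^{1-p/2}\|h\|^p.\tag{9}$$
∎

Sums of $n$ widely separated atoms show that the power of $n$ is optimal.

## 3. AWGA IN ADMISSIBLE DICTIONARIES

### 3.1. Comparison with Best Approximation

**THEOREM 3.1.** *Let $\mathcal D$ be admissible, and suppose $t_m\ge t>0$ and $|\varepsilon_m|\le\varepsilon<1$. There are $C,c>0$, depending only on $d,A,t,\varepsilon$, such that for every $f\in L^2(\mathbb R^d)$, every realization of the AWGA and all $m,n\ge1$,*
$$\|f_m\|\le(1+CT^{-1/2})\,\sigma_n(f)+Ce^{-cT}\|f\|,\qquad T=(m/n)^{1/(2d+1)}.\tag{10}$$
*In particular, for $0<\eta\le1$, we have $\|f_m\|\le2\sigma_n(f)+\eta\|f\|$ once $m\ge C'n\log^{2d+1}(2/\eta)$.*

The proof localizes the identity (3) with slowly varying exponential weights, a device familiar from the Combes–Thomas estimate [CT73]. For $L\ge1$ put
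$$w_y(z)=e^{-|z-y|/L},\qquad E_y(f)=\int w_y|Vf|^2,\qquad Uf(z)=\int|Vf(\zeta)|e^{-2|\zeta-z|}d\zeta .$$
From (4) and the Cauchy–Schwarz inequality we obtain, with constants independent of $L$,
$$|\langle f,g\rangle|\le A\,Uf(z_g),\qquad \rho(f)^2\le C\sup_yE_y(f),\qquad E_y(f)\le CL^{2d}\rho(f)^2.\tag{11}$$
Write $\delta=1-\varepsilon^2$. We need three lemmas.

**LEMMA 3.1.** *Let $f'$ be obtained from $f$ by one step (2), with any $g\in\mathcal D$ and with relative error at most $\varepsilon$. Put $a=|\langle f,g\rangle|$. Then*
$$E_y(f')\le E_y(f)-\delta w_y(z_g)a^2+CL^{-1}w_y(z_g)\,a\,Uf(z_g),\tag{12}$$
*where $C$ depends only on $d$ and $A$.*

*Proof.* Since $V$ is an isometry,
$$E_y(f')-E_y(f)=w_y(z_g)\big(\|f'\|^2-\|f\|^2\big)+\int\big(w_y-w_y(z_g)\big)\big(|Vf'|^2-|Vf|^2\big).$$
By (3), the first term is at most $-\delta w_y(z_g)a^2$. Convexity gives $e^{s/L}-1\le e^s/L$ for $s\ge0$, and hence
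$$|w_y(z)-w_y(\zeta)|\le L^{-1}w_y(\zeta)e^{|z-\zeta|}.\tag{13}$$
Moreover,
$$\big||Vf'|^2-|Vf|^2\big|\le4a|Vf||Vg|+4a^2|Vg|^2.$$
By (4), the integral is therefore at most $CL^{-1}w_y(z_g)\big(a\,Uf(z_g)+a^2\big)$. Finally, $a\le A\,Uf(z_g)$. ∎

Along the AWGA we have $Uf_{m-1}\le C\rho(f_{m-1})\le Ca_m/t$. We can thus fix $L$, depending only on $d,A,t,\varepsilon$, so that
$$E_y(f_m)\le E_y(f_{m-1})-\tfrac\delta2\,w_y(z_{g_m})a_m^2\qquad\text{for all }y\text{ and }m.\tag{14}$$
All the local energies now decrease simultaneously. Define
$$Sf(y)=\Big(E_y(f)\Big/\int w_0\Big)^{1/2}.$$
Then $S$ is subadditive and $\|Sf\|_2=\|f\|$.

**LEMMA 3.2.** *For every $\lambda>0$,*
$$\#\{m:a_m>\lambda\}\le C\int\log_+\big(C\,Sf(y)/\lambda\big)\,dy.$$

*Proof.* By (1) and (11), $E_y(f_{m-1})\le Ca_m^2$. If $|y-z_{g_m}|\le1$, it follows from (14) that
$$E_y(f_m)\le\gamma E_y(f_{m-1}),\qquad E_y(f_{m-1})\ge\frac{\delta}{2e}a_m^2,$$
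with a fixed $\gamma\in(0,1)$.

Suppose $k\ge1$ indices $m$ satisfy both $a_m>\lambda$ and $|y-z_{g_m}|\le1$. Just before the last of these steps, the local energy is at most $\gamma^{k-1}E_y(f)$ and at least $\delta\lambda^2/(2e)$. Hence $k\le C\log_+(C\,Sf(y)/\lambda)$. Integrate this bound over $y$. ∎

**LEMMA 3.3.** *Let $0<p\le1$, and suppose $Sf\le u+v$ with $u,v\ge0$. Then, with constants independent of $p$,*
$$\|f_m\|\le\|u\|_2+C\big(\rho(f_m)^{2-p}\|v\|_p^p\big)^{1/2}\qquad(m\ge0),\tag{15}$$
$$\|f_m\|\le(1+C\sqrt p)\|u\|_2+C\sqrt m\Big(\frac{C}{pm}\Big)^{1/p}\|v\|_p\qquad(m\ge1).\tag{16}$$

*Proof.* By (14) and (11),
$$Sf_m\le\min\{Sf,C\rho(f_m)\}\le u+\min\{v,C\rho(f_m)\}.$$
Taking $L^2$ norms gives (15).

Next apply Lemma 3.2, together with the inequality $\log_+(x+x')\le(2x)^2+p^{-1}(2x')^p$ for $x,x'\ge0$. For some $C_1\ge1$,
$$\#\{j:a_j>\lambda\}\le C_1\big(\lambda^{-2}\|u\|_2^2+p^{-1}\lambda^{-p}\|v\|_p^p\big).$$
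The right side is less than $m$ whenever
$$\lambda>\lambda_0:=\max\Big\{\Big(\frac{2C_1}m\Big)^{1/2}\|u\|_2,\ \Big(\frac{2C_1}{pm}\Big)^{1/p}\|v\|_p\Big\}.$$
For such $\lambda$, some $j\le m$ has $a_j\le\lambda$, so $\rho(f_{j-1})\le\lambda/t$. We also have $\lambda^{-p}\|v\|_p^p\le pm$. Now (15) yields
$$\|f_m\|\le\|f_{j-1}\|\le\|u\|_2+C\sqrt{pm}\,\lambda.$$
Let $\lambda$ decrease to $\lambda_0$. ∎

*Proof of Theorem 3.1.* Let $h\in\Sigma_n$. Theorem 2.1 and the inequality $w_y(z)\le w_y(y_i)e^{|z-y_i|}$ give
$$Sh(y)\le C\sum_ib_ie^{-|y-y_i|/(2L)}.$$
Using (9), we obtain, uniformly in $0<p\le1$,
$$\|Sh\|_p^p\le Cp^{-2d}n^{1-p/2}\|h\|^p.\tag{17}$$

Now take for $h$ the orthogonal projection of $f$ onto the span of any $n$ atoms of $\mathcal G$, so that $\|h\|\le\|f\|$. Apply (16) with $u=S(f-h)$ and $v=Sh$. For some constant $C_2$,
$$\|f_m\|\le(1+C\sqrt p)\|f-h\|+C\,T^{(2d+1)/2}\Big(\frac{C_2}{(pT)^{2d+1}}\Big)^{1/p}\|f\|.$$

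Put $T_0=(eC_2)^{1/(2d+1)}$. If $T\ge T_0$, choose $p=T_0/T$. The last term becomes $CT^{(2d+1)/2}e^{-T/T_0}\|f\|$, and (10) follows on taking the infimum over the $n$ atoms. If $T<T_0$, then (10) follows from $\|f_m\|\le\|f\|$ after enlarging $C$. ∎

### 3.2. A Counter-example to Faster Convergence

For $f=\varphi$, Theorem 3.1 gives $\|f_m\|\le C\exp(-cm^{1/(2d+1)})$. When the weakness parameter is small, this exponent is attained even without errors in the coefficients.

**THEOREM 3.2.** *There are $t_0>0$ and $C$, depending only on $d$, and a realization of the AWGA in $\mathcal G$ with $f=\varphi$, $t_m=t_0$ and $\varepsilon_m=0$, such that*
$$\|f_m\|\ge\exp\big(-Cm^{1/(2d+1)}\big)\qquad(m\ge1).$$

We shall make the residual occupy a growing box of sites, each carrying two atoms. Choose $v\in\mathbb R^{2d}$ with $e^{-\pi|v|^2}=1/2$, and note that $|v|<1$. For a large number $R$ and $j\in\mathbb Z^{2d}$, put
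$$\mathcal W_j=\operatorname{span}\{\varphi_{Rj},\varphi_{Rj+v}\},\qquad \mu=e^{-\pi R^2/2}.$$
Let $\beta_{ij}$ be the maximum of $|\langle h,h'\rangle|$ over unit vectors $h\in\mathcal W_i$ and $h'\in\mathcal W_j$.

**LEMMA 3.4.** *The following statements hold for large $R$.*

(a) *$\sum_{i\ne j}\beta_{ij}\le\mu^{0.9}\le0.01$ and $\sum_{i:|i-j|>1}\beta_{ij}\le\mu^{1.8}$, for every $j$.*

(b) *If $F=\sum h_j$ is a finite sum with $h_j\in\mathcal W_j$, and $H=\max\|h_j\|$, then $\rho(F)\le2H$ and $\|F\|\ge H/2$.*

(c) *If $|i-j|=1$ and $h\in\mathcal W_i$, then one of the two atoms $g$ at site $j$ satisfies $|\langle h,g\rangle|\ge\mu^{1.1}\|h\|$.*

(d) *If $h\in\mathcal W_j$ is a unit vector, then one of the two atoms $g$ at site $j$ satisfies $\sin\frac\pi8\le|\langle h,g\rangle|\le\cos\frac\pi8$.*

*Proof.* The two atoms at a site have inner product of modulus $2^{-1/2}$. The norm on $\mathcal W_j$ is therefore uniformly equivalent to the norm of the two coefficients. By (6),
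$$\beta_{ij}\le Ce^{-\pi(R|i-j|-1)^2/2},$$
and (a) follows.

For (b), fix $z$ and let $Rj$ be a nearest lattice point. Then $|z-Ri|\ge R|i-j|/2$ for all $i$. For large $R$, the sites $i\ne j$ thus contribute at most $H$ to $|VF(z)|$, and site $j$ also contributes at most $H$. For the lower bound, pair $F$ with its largest component and use (a).

For (c), form the $2\times2$ matrix of inner products between the atoms at the two sites. Its diagonal entries have modulus $\mu$. By the formula for $k_z^\pi$, the product of its off-diagonal entries is $e^{-\pi|v|^2}=1/2$ times the product of its diagonal entries. Its determinant therefore has modulus $\mu^2/2$. All its entries are at most $\mu e^{\pi R}$ in modulus, so its smallest singular value is at least $\mu e^{-\pi R}/4$. This proves (c).

For (d), recall that the angle $\arccos|\langle\cdot,\cdot\rangle|$ is a metric on complex lines. The second atom makes the angle $\pi/4$ both with the first atom and with its orthogonal complement in $\mathcal W_j$. If the first atom fails the condition, then $h$ is within $\pi/8$ of one of these two lines. Its angle with the second atom then lies in $[\pi/8,3\pi/8]$. ∎

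*Proof of Theorem 3.2.* Let $Q_0=\{0\}$. Obtain the box $Q_{k+1}\subset\mathbb Z^{2d}$ by adding one layer to one face of $Q_k$, using the coordinate directions in turn. Then $\#Q_k\ge(k/2d)^{2d}$. Put $\nu=\mu^{1.2}$.

We proceed in cycles. At the start of cycle $k$ the residual will have the form
$$F=\sum_{j\in Q_k}h_j,\qquad h_j\in\mathcal W_j,\qquad \nu^k/3\le\|h_j\|\le\nu^k.\tag{18}$$
This holds for $k=0$. Below, $F$ always denotes the current residual and $H$ the largest norm of its components. Each cycle has two phases.

*Spreading.* Visit the sites $j\in Q_{k+1}\setminus Q_k$ one by one. Each has exactly one site $i\in Q_k$ at distance 1. Make a step with the atom $g$ that (c) provides for $h_i$. By (a), every component created in this way has norm at most $\mu^{0.9}\nu^k$. Separating the contributions of $h_i$, of the other old sites and of the new sites, we get
$$|\langle F,g\rangle|\ge\big(\mu^{1.1}/3-\mu^{1.8}-\mu^{1.8}\big)\nu^k\ge\nu^{k+1}$$
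for large $R$. Each new component thus has norm at least $\nu^{k+1}$. By (b), the step satisfies (1) with parameter $\nu/2$.

*Damping.* As long as $H>\nu^{k+1}$, take a component $h_j$ of norm $H$ and make a step with the atom given by (d). The other sites change the inner product by at most $0.01H$. Hence $|\langle F,g\rangle|\ge H/3$, so (1) holds with parameter $1/6$. The new norm of $h_j$ lies in $[H/3,\,0.95H]$. After finitely many such steps, (18) holds for $k+1$.

All steps are allowed with $t_0=\nu/2$. Every site of $Q_k$ is damped at least once in cycle $k$. If step $m$ belongs to cycle $k$, we therefore have
$$m\ge\sum_{i<k}\#Q_i\ge ck^{2d+1}.$$
On the other hand, (b) gives $\|f_m\|\ge\nu^{k+1}/6$. The theorem follows. ∎

### 3.3. Rates of Approximation

For polynomial rates, no logarithm is lost. Given $r>0$, $0<q\le\infty$ and a sequence $(s_m)_{m\ge0}$, write
$$|(s_m)|_{r,q}=\big\|\big((m+1)^{r-1/q}s_m\big)\big\|_{\ell^q}.$$
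Let $L^{\tau,q}$ denote the Lorentz space on $\mathbb R^{2d}$.

**THEOREM 3.3.** *Let $1/\tau=r+1/2$. For all $f\in L^2(\mathbb R^d)$,*
$$|(\sigma_m(f))|_{r,q}\asymp\|Vf\|_{L^{\tau,q}}.\tag{19}$$
*Under the hypotheses of Theorem 3.1,*
$$|(\|f_m\|)|_{r,q}\le C\|Vf\|_{L^{\tau,q}}.\tag{20}$$
*In particular, $\sigma_m(f)=O(m^{-r})$ implies $\|f_m\|=O(m^{-r})$.*

For $q=\tau$, the right side of (19) is the quasi-norm of the modulation space $M^\tau$.

*Proof.* Fix $0<p<\min(1,\tau)$ and put $\beta=1/p-1/2$, so that $\beta>r$. Let
$$K(F,s)=\inf_{F=u+v}\big(\|u\|_2+s\|v\|_p\big).$$
By [BL76, Theorem 5.3.1],
$$\|F\|_{L^{\tau,q}}\asymp\big\|s^{-r/\beta}K(F,s)\big\|_{L^q(ds/s)}.\tag{21}$$

We first prove (20). By (16), $\|f_m\|\le CK(Sf,m^{-\beta})$ for $m\ge1$. To treat $m=0$, note that $Sf$ varies by a bounded factor on unit balls. Hence $\|Sf\|_\infty\le C\|Sf\|_{L^{\tau,\infty}}$, and since $\tau<2$, we get $\|f\|=\|Sf\|_2\le C\|Sf\|_{L^{\tau,q}}$. Together with (21), this gives
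$$|(\|f_m\|)|_{r,q}\le C\|Sf\|_{L^{\tau,q}}.$$

The $p$th power of the modulus of an entire function is subharmonic. Applying this to the Bargmann transform of a time-frequency shift of $f$, we get
$$|Vf(z)|^p\le C\int_{|\zeta-z|\le1}|Vf(\zeta)|^pd\zeta.$$
Split the integral defining $Sf$ into unit cubes and use the subadditivity of $x^{p/2}$. The result is
$$(Sf)^p\le C\,e^{-p|\cdot|/(2L)}*|Vf|^p.$$
Convolution with an integrable function is bounded on $L^{\tau/p,q/p}$, because $\tau/p>1$. This proves (20). Applied to matching pursuit in $\mathcal G$, where $\sigma_m(f)\le\|f_m\|$, it also proves one half of (19).

For the other half, let $s_j=\sigma_{2^j-1}(f)$. Choose $h_j\in\Sigma_{2^j-1}$ with $\|f-h_j\|$ arbitrarily close to $s_j$, and $h_0=0$. Write $Vf=V(f-h_k)+Vh_k$, and apply Corollary 2.1 to the differences $h_j-h_{j-1}$. We obtain
$$\big(2^{kr}K(Vf,2^{-k\beta})\big)^p\le C\sum_{j\le k}2^{-(k-j)(\beta-r)p}\,(2^{jr}s_j)^p .$$
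Convolution with a decaying geometric sequence is bounded on $\ell^{q/p}$. Also $K(Vf,s)\le\|f\|=s_0$ for $s\ge1$. Now (21) completes the proof. ∎

## 4. IMPLEMENTATION WITH ADAPTIVE SUB-DICTIONARIES

### 4.1. Pursuit on Local Maxima

The fast pursuit of Bergeaud and Mallat [BM96] searches the whole dictionary only at certain steps $m_k$. Between these steps it works with a list of local maxima found in the last search.

Gribonval and Nielsen [GN01, Section 4.1.1] note that a uniform weakness bound is hard to verify for such lists. They therefore take $t_m=0$ between searches, and obtain convergence when $\sum_k1/m_k=\infty$. For exact coefficients and arbitrary dictionaries, the sharp condition in that model is $\sum_k(km_k)^{-1/2}=\infty$ [Nov26, Remark 2.7]. This excludes $m_k\asymp k^s$ for every $s>1$.

We prove a uniform weakness bound for a version of the scheme in which a threshold decides when to search again. In this section $\mathcal D$ is admissible, each unit ball contains the centers of at most $A$ atoms, and
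$$\|f\|^2\le A\sum_{g\in\mathcal D}|\langle f,g\rangle|^2\qquad\text{for all }f.\tag{22}$$
The lattice frames of Example 1.1 qualify. So do their unions with finitely many lattice systems of other Gaussian chirps.

Assign to each atom a set of *neighbors* whose centers lie within a fixed distance $R$ of its own. These may be, for instance, the adjacent atoms in time or in frequency. Fix $0<\kappa<1$, and call $g$ a *$\kappa$-local maximum* for $f$ if
$$|\langle f,g\rangle|\ge\kappa|\langle f,g'\rangle|\qquad\text{for every neighbor }g'\text{ of }g.$$

**Pursuit on local maxima.** Fix $0<\theta<1/3$. Repeat the following *pass* while the current residual $F$ is nonzero.

1. Search the whole dictionary. Choose $\lambda\in[\theta\rho(F)/2,\ \theta\rho(F)]$ and a finite list containing all $\kappa$-local maxima with $|\langle F,g\rangle|>3\lambda$.
2. Visit each listed atom once, in any order, and either use it for a step (2) or discard it. It may be used if its current inner product has modulus at least $\lambda$. It may be discarded if that modulus is at most $3\lambda$.

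*Remark 4.1.* The overlap between the two options allows for finite precision. Suppose inner products are computed with absolute error at most $\lambda/2$, and an atom is used exactly when its computed value has modulus at least $2\lambda$. Then step 2 is respected, with $|\varepsilon_m|\le1/3$.

### 4.2. Number of Steps and of Full Searches

**THEOREM 4.1.** *Let $\mathcal D$ be as above, and suppose $|\varepsilon_m|\le\varepsilon<1$.*

(i) *The pursuit on local maxima is an AWGA with $t_m=c\theta$ at every step. Hence (10) and (20) hold for it.*

(ii) *There is $\theta_0>0$ such that the following holds when $\theta\le\theta_0$. For every $f$, $n\ge1$ and $0<\eta\le1$, the error $2\sigma_n(f)+\eta\|f\|$ is reached within*
$$Cn\log^{2d+1}(2/\eta)\ \text{ steps}\qquad\text{and}\qquad C\log(2n/\eta)\ \text{ full searches}.$$

*The constants $c$ and $\theta_0$ depend only on $d,A,R,\kappa,\varepsilon$. The constant $C$ depends also on $\theta$.*

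For a sequence $x$ indexed by $\mathcal D$, put $|x|_y^2=\sum_gw_y(z_g)|x_g|^2$. The parameter $L$ is free again, and until we fix it, constants are independent of $y$, $L$ and $\theta$.

Since $(w_y(z)/w_y(\zeta))^{1/2}\le e^{|z-\zeta|/2}$, Schur's test shows that the kernel $e^{-2|z-\zeta|}$ is uniformly bounded on these weighted sequence spaces. It is also uniformly bounded from $L^2(w_y)$ into them. We need a weighted form of (22).

**LEMMA 4.1.** *Let $x_g=|\langle F,g\rangle|$. If $L$ is sufficiently large, then $E_y(F)\le C|x|_y^2$ for all $F$ and $y$.*

*Proof.* Put $\omega=w_y^{1/2}$ and $\tilde F=V^*(\omega VF)$. Inequality (13) holds for $\omega$ as well. For $g\in\mathcal D\cup\mathcal G$ it gives
$$\big|\langle\tilde F,g\rangle-\omega(z_g)\langle F,g\rangle\big|\le\frac CL\int\omega(z)|VF(z)|e^{-2|z-z_g|}dz .$$
Taking $L^2$ norms over $g=\varphi_\zeta$, we get
$$\|\tilde F\|\ge(1-C/L)E_y(F)^{1/2}.$$
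Taking $\ell^2$ norms over $g\in\mathcal D$ and using (22), we get
$$A^{-1/2}\|\tilde F\|\le|x|_y+CL^{-1}E_y(F)^{1/2}.$$
For large $L$ these two bounds prove the lemma. ∎

*Proof of Theorem 4.1.* Consider one pass, starting from $F$, and let $F'$ be any residual during that pass. If $g$ has been used so far in the pass, let $a_g$ be the modulus of its inner product at the time of use. Otherwise put $a_g=0$.

By (4), every residual $F''$ from $F$ up to $F'$ satisfies
$$U(F''-F)(z)\le C\sum_ga_ge^{-2|z-z_g|}.\tag{23}$$
Sum (12) over the steps made so far. Each atom is used at most once, so (23), the Cauchy–Schwarz inequality and Schur's test give
$$E_y(F')\le E_y(F)-\delta|a|_y^2+CL^{-1}|a|_y\big(E_y(F)^{1/2}+|a|_y\big).$$
For large $L$ it follows that
$$E_y(F')\le(1+CL^{-2})E_y(F)-\tfrac\delta2|a|_y^2.\tag{24}$$

Using (24) for one such $L$, together with (11), we obtain $\rho(F')\le C\rho(F)$. A step taken from $F'$ has inner product of modulus at least $\theta\rho(F)/2\ge c\theta\rho(F')$. Every pass makes at least one step, because its list contains a global maximizer and $3\lambda<\rho(F)$. This proves (i).

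For (ii), let $F'$ be the last residual of the pass, and put $x_g=|\langle F,g\rangle|$. Let $\mathcal M$ be the set of $\kappa$-local maxima for $F$. An unlisted atom of $\mathcal M$ has $x_g\le3\lambda$. When a listed atom is visited, its inner product has modulus at most $3\lambda+a_g$. By (11) and (23),
$$x_g\le3\lambda+C\sum_{g'}a_{g'}e^{-2|z_g-z_{g'}|}\qquad(g\in\mathcal M).$$
Consequently
$$|x\mathbf 1_{\mathcal M}|_y^2\le C\big(L^{2d}\lambda^2+|a|_y^2\big).\tag{25}$$

An atom $g\notin\mathcal M$ has a neighbor $g'$ with $x_g<\kappa x_{g'}$. Since $x$ is bounded, repeating this move leads to some $g^*\in\mathcal M$. With $\alpha=R^{-1}\log(1/\kappa)$, we have
$$x_g\le e^{-\alpha|z_g-z_{g^*}|}x_{g^*}.$$
For $L\ge1/\alpha$, squaring and summing gives $|x|_y^2\le C|x\mathbf 1_{\mathcal M}|_y^2$. Combining this with Lemma 4.1 and (25), we get
$$|a|_y^2\ge cE_y(F)-L^{2d}\lambda^2.$$
Inserting this in (24) yields, for some $c_1\in(0,1)$,
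$$E_y(F')\le(1+CL^{-2}-c_1)E_y(F)+L^{2d}\theta^2\rho(F)^2.$$

Now fix $L$ so large that the first coefficient is at most $1-c_1/2$. By (11), we can then choose $\theta_0$ so that, for $\theta\le\theta_0$,
$$\sup_yE_y(F')\le(1-c_1/4)\sup_yE_y(F).$$
The residual $F_k$ after $k$ passes therefore satisfies $\rho(F_k)\le Ce^{-ck}\|f\|$.

By (i), the estimates of Section 3.1 apply to the whole run. Use (15) and (17) with $p=1$, choosing $u$ and $v$ as in the proof of Theorem 3.1. This gives
$$\|F_k\|\le\sigma_n(f)+C\big(\rho(F_k)\sqrt n\,\|f\|\big)^{1/2}\le\sigma_n(f)+Cn^{1/4}e^{-ck/2}\|f\|.$$
The required error is thus reached within $C\log(2n/\eta)$ passes. By Theorem 3.1, it is also reached within the stated number of steps. ∎

*Remark 4.2.* Part (i) does not use $\kappa<1$, so it also covers lists of exact local maxima. The tolerance is used only to count the searches.

## 5. CONCLUSION

In an admissible dictionary, the AWGA with $t_m\ge t>0$ and $|\varepsilon_m|\le\varepsilon<1$ competes on every signal with the best approximation by $n$ freely placed Gaussian atoms. No separation of the atoms and no bound on their coefficients is needed. The cost is a power of a logarithm in the number of terms, and this cost disappears for polynomial rates. For the discrete frames of Section 4, a pursuit on local maxima with a small threshold achieves the same result with logarithmically many full searches.

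Two questions remain open. First, Theorem 3.2 uses a small weakness parameter, and we do not know whether the exponent $2d+1$ is optimal for $t=1$. Second, although the algorithm may use many scales, the competitors in $\sigma_n$ all have one scale. An analogue of Theorem 2.1 for Gaussians of different widths and chirp rates in a compact range would remove this restriction, with no change to the proof of Theorem 3.1.
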